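# Online censored quantile regression with logarithmic memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing online methods for censored quantile regression need large data batches and store a dense grid of quantile levels, because the estimating equation at one level involves the coefficients at all lower levels. We remove both requirements. Our estimator lets the quantile level advance with the data stream, and a control variate restores the efficiency lost in doing so. Under Lipschitz conditions on the densities, it has the same influence function and Gaussian limit process as the full-data Peng–Huang estimator. This holds for all batch sizes, including single observations, and the final sample size $N$ need not be known. The estimates at any $K$ prespecified levels are computed in one pass with $O(K\log N)$ bits, with no condition on the grid. We show that this order of memory is optimal for fixed $K$, and for up to $N^{1/4-\varepsilon}$ equally spaced levels. For the whole coefficient curve, the required memory is of order $N^{1/4}$ bits, up to a logarithmic factor.

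## 1 Introduction

Quantile regression (Koenker and Bassett, 1978) allows a covariate to affect short and long survival times differently. Under conditionally independent right censoring, Portnoy (2003) and Peng and Huang (2008) estimate the coefficient curve one level at a time. Huang (2010) gave a grid-free method, and He et al. (2022) smoothed the Peng–Huang equations and let the dimension grow. These methods keep the full sample. They also share a feature that is absent without censoring: the equation at level $\tau$ involves the coefficients at every lower level.

When data arrive in a stream, one wants to discard them after use. Luo and Song (2020) did this for generalized linear models, and Chen et al. (2019) for uncensored quantile regression. Volgushev et al. (2019) determined how many levels are needed for distributed estimation of an uncensored quantile process.

The closest work consists of two papers on the censored model. Deng et al. (2025) replace past batches by a quadratic approximation. Their main result, Theorem 2, asserts the Gaussian limit of the full-data (oracle) estimator when every batch size diverges and the grid has mesh $o(\tilde n^{-1/2})$, where $\tilde n$ is the largest batch size. For a growing number of batches this grid condition is not sufficient; see Remark 1. Huang et al. (2026) obtain a closed-form update by smoothing and linearization. They assume no censoring below the lowest level, and their basic error bound for a sample of size $n$ requires a mesh of smaller order than $n^{-1/2}$. Both methods store summaries at every grid point. Their memory is therefore polynomial in the batch size, even if only the median is wanted.

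We obtain the oracle limit with no condition on the batches or the grid. A single level costs $O(\log N)$ bits, which is the order needed just to write down the answer. Censoring may occur at all levels.

There are two obstacles. First, the lower part of the curve must be integrated out with error $o(N^{-1/2})$, although it cannot be stored accurately. We read the Peng–Huang equation as a differential equation and solve it in a *sweep*, in which successive blocks of data serve successive levels. Only the current point of the curve is stored. Second, a sweep uses each observation at one level only, which inflates the variance. We add a correction with mean exactly zero, built from a coarse sketch of the curve. An inaccurate sketch causes no bias, so $o(\log N)$ bits are enough for it.

Several ingredients are classical. Differential equation solvers with noisy evaluations are studied by Krebs (2016), and linearizing at each step is the idea of Rosenbrock-type methods (Hochbruck et al., 2009). We use Neyman orthogonality (see Chernozhukov et al., 2018) and control variates, and we take pilot values from an earlier stretch of the stream as in Chen et al. (2019). Our lower bound is a counting argument in the spirit of Quan and Lin (2022). The contribution is the corrected sweep and its analysis.

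Section 2 constructs the estimator, and Section 3 describes its computation and cost. Section 4 contains the main theorems and a variance estimator. Section 5 discusses limitations. Proofs are in the Appendix.

## 2 Methodology

### 2.1 Review of martingale-based estimation

Let $T>0$ and $C>0$ be the event and censoring times, and let $Z\in\mathbb R^p$ be a covariate vector with first coordinate 1. The dimension $p$ is fixed. We observe independent copies of $O=(Y,\Delta,Z)$, where $Y=\log\min(T,C)$ and $\Delta=I(T\le C)$. The model for the conditional quantiles is
$$Q_T(\tau\mid Z)=\exp\{Z^{\rm T}\beta_0(\tau)\}.\tag{1}$$

We estimate $\beta_0$ on $[\nu,\tau_U]\subset(0,1)$, where $\nu<\tau_U$. Let $\tau_*\in[0,\nu]$ be a known level below which there is no censoring. The choice $\tau_*=0$, used by Peng and Huang (2008) and Deng et al. (2025), allows censoring everywhere. He et al. (2022) and Huang et al. (2026) take $\tau_*>0$.

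We work on the scale $t=H(\tau)=-\log(1-\tau)$ and write $\alpha(t)=\beta_0(\tau)$. Let $t_*,t_\nu,t_U$ correspond to $\tau_*,\nu,\tau_U$, and let $\mathcal T=[t_*,t_U]\setminus\{0\}$. For $c\in\mathbb R^p$ define
$$a(c)=Z\Delta I(Y\le Z^{\rm T}c),\qquad r(c)=ZI(Y\ge Z^{\rm T}c),\qquad \mu(c)=Pa(c),\qquad\rho(c)=Pr(c).$$
Here $P$ denotes expectation over $O$, with any estimated arguments held fixed. The martingale identity of Peng and Huang (2008) gives
$$\theta(t):=\mu(\alpha(t))=\tau_*EZ+\int_{t_*}^t\rho(\alpha(s))\,ds .\tag{2}$$
The oracle estimator solves the empirical version of (2) on a grid of mesh $o(N^{-1/2})$.

Let $A(c)$ and $J(c)$ be the Jacobians of $\mu$ and $\rho$. Put $A_t=A(\alpha(t))$, $J_t=J(\alpha(t))$ and $G(t)=J_tA_t^{-1}$. Let $\Pi$ solve $\Pi'=G\Pi$ with $\Pi(t_*)=I_p$, and set
$$\phi(s,c)=\Pi(s)^{-1}\{r(c)-G(s)a(c)\},\qquad \phi_s=\phi(s,\alpha(s)),$$
$$\psi_t=A_t^{-1}\Big[\Pi(t)\Big\{\tau_*Z+\int_{t_*}^t\phi_s\,ds\Big\}-a(\alpha(t))\Big].\tag{3}$$
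Since $(\Pi^{-1}\theta)'(s)=P\phi_s$, we have $P\psi_t=0$.

The function $\psi_t$ is the oracle's influence function. Indeed, for $\tau_*=0$ put
$$\eta(t)=a(\alpha(t))-\int_0^tr(\alpha(s))\,ds,\qquad\Phi(g)(t)=\int_0^t\Pi(t)\Pi(s)^{-1}dg(s).$$
Integration by parts gives $\psi_t=-A_t^{-1}\Phi(\eta)(t)$. A centered Gaussian process with covariance $P\psi_s\psi_t^{\rm T}$ is therefore the limit $A^{-1}\Phi(\Omega)$ in Theorem 2 of Peng and Huang (2008) and of Deng et al. (2025).

### 2.2 Proposed online estimation

Observations are processed one at a time, so batch boundaries play no role. If a matrix to be inverted is singular, we use its Moore–Penrose inverse.

**The sweep.** A sweep of resolution $M$ uses $q+M^3$ consecutive observations, where $q=\lceil M^{5/2}\rceil$. Let $s_0=t_*$ if $t_*>0$, and $s_0=t_\nu M^{-5/6}$ otherwise. Put
$$h=(t_U-s_0)/M,\qquad s_l=s_0+lh,\qquad \pi_0=1-e^{-s_0},\qquad\delta=M^{-2/3}.$$

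The first $q$ observations provide starting values. Let $\bar Z$ be their covariate mean, and run
$$x_1=0,\qquad x_{i+1}=x_i-q^{-1/2}Z_i\{\Delta_iI(Y_i\le Z_i^{\rm T}x_i)-\pi_0\}.$$
Set $c_0=q^{-1}\sum_{i\le q}x_i$, $\hat\theta_0=\pi_0\bar Z$ and $\hat\Pi_0=I_p$.

The other observations form blocks $l=0,\dots,M-1$ of size $M^2$. Write $\mathbb P_l$ for the average over block $l$, and $\mathbb P_*$ for the average over all $M$ blocks. In block $l$ compute $\hat\mu_l=\mathbb P_la(c_l)$, $\hat\rho_l=\mathbb P_lr(c_l)$, and the matrices with columns
$$\hat A_le_k=\delta^{-1}\mathbb P_l\{a(c_l+\delta e_k)-a(c_l)\},\qquad \hat J_le_k=\delta^{-1}\mathbb P_l\{r(c_l+\delta e_k)-r(c_l)\},$$
where $e_1,\dots,e_p$ are the coordinate vectors. With $\hat G_l=\hat J_l\hat A_l^{-1}$, update
$$\begin{aligned}
\hat\theta_{l+1}&=\hat\theta_l+h\{\hat\rho_l+\hat G_l(\hat\theta_l+h\hat\rho_l/2-\hat\mu_l)\},\\
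c_{l+1}&=c_l+\hat A_l^{-1}(\hat\theta_{l+1}-\hat\mu_l),\\
\hat\Pi_{l+1}&=(I_p+h\hat G_l)\hat\Pi_l .
\end{aligned}\tag{4}$$
The term containing $\hat G_l$ in the first line cancels the first-order effect of the error in $c_l$.

The propositions below assume conditions (C1)–(C3) of Section 4.1, with $M$ larger than a constant. Constants, including those in $\lesssim$ and $O(\cdot)$, depend only on $p,\tau_*,\nu,\tau_U$ and the constants in these conditions. We write $\tilde O(x)$ for a quantity whose norm is at most a constant times $x$ times a fixed power of $\log M$.

**Proposition 1.** *With probability $1-\tilde O(M^{-1/4})$, we have $\bar Z-EZ=\tilde O(M^{-5/4})$, all the events*
$$W_l=\{\|c_l-\alpha(s_l)\|\le(Ms_l)^{-1/2}\},\qquad 0\le l<M,$$
*occur, and the following hold for $1\le l<M$.*

*(a) Each of $s_l\{c_l-\alpha(s_l)\}$, $\hat\theta_l-\theta(s_l)$ and $\hat\rho_l-\theta'(s_l)$ is $\tilde O(M^{-1})$.*

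*(b) Both $(\hat A_l-A_{s_l})/s_l$ and $\hat G_l-G(s_l)$ are $\tilde O\{M^{-2/3}s_l^{-1/2}+(Ms_l)^{-1}\}$, and $\hat\Pi_l-\Pi(s_l)=\tilde O(M^{-2/3})$.*

*(c) We have*
$$\hat\theta_l-\theta(s_l)=\Pi(s_l)\Big\{\pi_0(\bar Z-EZ)+h\sum_{i<l}(\mathbb P_i-P)\phi(s_i,c_i)\Big\}+\tilde O(M^{-5/3}).$$

The remainder in (c) is smaller than the sampling error $M^{-3/2}$. However, (c) contains the block averages $\mathbb P_i$, whereas the oracle would use $\mathbb P_*$. The next step corrects this.

**The control variate.** For a level $t$, let $l(t)\in\{1,\dots,M-1\}$ be the first index that minimizes $|t-s_l|$. Suppose the sweep is preceded by another, whose quantities we mark with a prime.

Divide $[t_*,t_U]$ into $L$ equal cells with midpoints $u_1,\dots,u_L$. During the earlier sweep, record $c'_l$, $\hat G'_l$ and $(\hat\Pi'_l)^{-1}$ at $l=l'(u_g)$ for each $g$. Round each entry to the nearest multiple of $1/L$ in $[-L,L]$, and call the results $\bar c_g,\bar G_g,\bar\Lambda_g$. This table is the sketch. Define
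$$\bar\phi_s=\bar\Lambda_g\{r(\bar c_g)-\bar G_ga(\bar c_g)\}\quad\text{for $s$ in cell }g,$$
$$U_l=h\sum_{i<l}(\mathbb P_*-\mathbb P_i)\bar\phi_{s_i}+\pi_0(\mathbb P_*Z-\bar Z).\tag{5}$$
Given the earlier sweep, $U_l$ has mean zero, whatever the sketch may be.

For $t\in[t_\nu,t_U]$, let $l=l(t)$, and take $\tilde c(t)=c'_{l'(t)}$ as a pilot value. The corrected estimate is
$$\check\alpha(t)=\tilde c(t)+\hat A_l^{-1}\big\{\hat\theta_l+(t-s_l)\hat\rho_l+\hat\Pi_lU_l-\mathbb P_*a(\tilde c(t))\big\},\tag{6}$$
with each coordinate truncated to $[-M,M]$.

**Proposition 2.** *Let $M/2\le M'\le M$ and $1\le L\le M^{1/3}$. There is an event $\mathcal E$ with $\Pr(\mathcal E^c)\lesssim M^{-1/5}$ such that*
$$E\Big[I_{\mathcal E}\sup_{t\in[t_\nu,t_U]}\|\check\alpha(t)-\alpha(t)-\mathbb P_*\psi_t\|\Big]\lesssim M^{-3/2}L^{-2/5}.$$

**The online estimator.** Run sweeps $j=1,2,\dots$ one after another, with
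$$M_j=\lceil\exp(j^{3/4})\rceil,\qquad L_j=\lceil j^{1/2}\rceil .$$
Let $\check\alpha_j$ be the estimate (6) from sweep $j\ge2$. If $j_N\ge2$ sweeps are complete after $N$ observations, we report
$$\hat\beta_N(\tau)=\sum_{j=2}^{j_N}M_j^3\,\check\alpha_j(H(\tau))\Big/\sum_{j=2}^{j_N}M_j^3 .\tag{7}$$
This is defined for every $\tau\in[\nu,\tau_U]$. A grid $\tau_1<\dots<\tau_K$, chosen before the stream starts, only decides which values of (7) are computed. It has no effect on those values.

## 3 Computational Methods and Complexity Analysis

### 3.1 Calculation of the online estimator

A sweep keeps $c_l$, $\hat\theta_l$, $\hat\Pi_l$, $\bar Z$, and running sums for $\hat\mu_l$, $\hat\rho_l$, $\hat A_l$, $\hat J_l$ and $\mathbb P_*Z$. These are overwritten as it proceeds.

For each grid level $t$, we also keep the following:

- the pilot values for this sweep and the next;
- copies of $\hat A_l$, $\hat\Pi_l$ and $\hat\theta_l+(t-s_l)\hat\rho_l$, made at $l=l(t)$;
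- running sums for $U_l$, for $\mathbb P_*a(\tilde c(t))$, and for the numerator of (7).

The sum in (5) needs only one vector of storage. Let $w_{gl}$ be $h$ times the number of $i<l$ with $s_i$ in cell $g$. An observation $O$ in block $i$ contributes
$$M^{-3}\sum_{g=1}^Lw_{gl}\,\bar\phi_{u_g}(O)-I(i<l)\,hM^{-2}\,\bar\phi_{s_i}(O).$$
Cumulative sums over $g$ give these contributions for all grid levels in $O(K+L)$ operations.

### 3.2 Computational complexity analysis

We say that a procedure uses $S$ bits if what it retains between observations is one of $2^S$ states. Its output may depend only on this state, on $N$, on the grid, and on external random numbers.

To count bits, we round every stored real number outside the sketch, after each update, to a multiple of $M^{-30}$ in $[-M^{30},M^{30}]$. Here $M$ is the current resolution.

**Proposition 3.** *With this rounding, $\hat\beta_N(\tau_1),\dots,\hat\beta_N(\tau_K)$ are computed in one pass with $O(K\log N)$ bits and $O\{K+(\log N)^{2/3}\}$ arithmetic operations per observation. Propositions 1 and 2, Theorems 1 and 3, and Corollary 1 hold for the rounded procedure as well.*

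## 4 Asymptotic Properties and Variance Estimation

### 4.1 Asymptotic properties

Fix $C_0\ge1$ and $\kappa\ge0$, and put $\ell(t)=C_0\{\log(e+1/t)\}^\kappa$. Let $\mathcal P$ be the class of laws that satisfy the following conditions.

**(C1)** Given $Z$, the times $T$ and $C$ are independent and $T$ has a continuous distribution. Model (1) holds when $H(\tau)\in\mathcal T$, and $\|Z\|$ and $\|\beta_0(\tau_U)\|$ are at most $C_0$. If $\tau_*>0$, then $C\ge Q_T(\tau_*\mid Z)$ almost surely. If $\tau_*=0$, then $Q_T(\tau\mid Z)\to0$ almost surely as $\tau\to0$.

**(C2)** For each $t\in\mathcal T$, the maps $\mu$ and $\rho$ are differentiable on the ball $\|c-\alpha(t)\|\le1/\ell(t)$. On this ball, for all unit vectors $v$,
$$v^{\rm T}A(c)v\ge t/\ell(t),\qquad \|A(c)\|+\|J(c)\|\le t\ell(t),$$
$$\|A(c)-A_t\|+\|J(c)-J_t\|\le t\ell(t)\|c-\alpha(t)\| .$$

**(C3)** $\|G(t)\|\le C_0$ for $t\in\mathcal T$.

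Condition (C3) corresponds to the bound on $A^{-1}J$ in Deng et al. (2025). Condition (C2) asks more than their conditions do: it requires Lipschitz behavior in a neighborhood of the curve, and it quantifies the lower tail. When $\tau_*>0$, conditions (C2) and (C3) follow from the covariate and density assumptions of Huang et al. (2026).

When $\tau_*=0$, the factor $t$ reflects the scarcity of failures below a low quantile. The conditions then cover Weibull and log-logistic accelerated failure time models with $\kappa=0$, and log-normal ones with $\kappa=1$. For these models it suffices that $Z$ be bounded with $E(ZZ^{\rm T})$ nonsingular, and that two properties hold up to slightly beyond the $\tau_U$th quantile. The conditional survival function of $C$ should be bounded away from zero. The conditional density of $\log C$ and its derivative should be bounded by a multiple of the conditional density of $\log T$.

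**Theorem 1.** *Under (C1)–(C3), for any number of batches of any sizes with total size $N\to\infty$,*
$$\sup_{\tau\in[\nu,\tau_U]}\Big\|\hat\beta_N(\tau)-\beta_0(\tau)-\frac1N\sum_{i=1}^N\psi_{H(\tau)}(O_i)\Big\|=O_p\{N^{-1/2}(\log N)^{-1/10}\},\tag{8}$$
*and $\sup_\tau\|\hat\beta_N(\tau)-\beta_0(\tau)\|=O_p(N^{-1/2})$. Both bounds are uniform over $\mathcal P$. For each law in $\mathcal P$, the process $\sqrt N(\hat\beta_N-\beta_0)$ converges weakly in $\ell^\infty([\nu,\tau_U])^p$ to the centered Gaussian process with covariance $P\psi_{H(\tau)}\psi_{H(\tau')}^{\rm T}$.*

Thus the oracle limit holds with the batch and grid condition (C5) of Deng et al. (2025) deleted. By Proposition 3, oracle inference at one level takes $O(\log N)$ bits. If the whole curve is to be stored, one can interpolate.

**Corollary 1.** *Let the grid include $\nu$ and $\tau_U$ and have mesh $m=o(N^{-1/4})$. Then the linear interpolant of the stored values satisfies (8) with remainder $o_p(N^{-1/2})$, and it has the same weak limit.*

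**Remark 1.** The estimator of Deng et al. (2025) is constant between grid points. On an equally spaced grid its uniform error is therefore at least of order $m$ whenever $\beta_0$ has a nonzero derivative. With $B$ batches of size $\tilde n$, the mesh $m=\tilde n^{-1/2}B^{-1/4}$ satisfies their condition, but $\sqrt N\,m=B^{1/4}$. So their process limit needs a finer grid when $B\to\infty$. The restriction $\tau\ge\nu$, also made by Peng and Huang (2008), is needed as well. For exponential $T$ without covariates, the limiting variance grows like $1/\tau$ as $\tau\to0$.

The next result shows that the memory in Proposition 3 cannot be reduced in order, even if one asks only for the rate $N^{-1/2}$.

**Theorem 2.** *Let $C_0$ be sufficiently large. There is a constant $C_1>0$ with the following property. Let $\tau_1,\dots,\tau_K\in[\nu,\tau_U]$ be at least $d$ apart, where $0<d\le1$. Suppose a procedure uses $S$ bits and, for some $R>0$ and every law in $\mathcal P$, its output satisfies*
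$$\Pr\Big\{\max_k\|\tilde\beta(\tau_k)-\beta_0(\tau_k)\|\le RN^{-1/2}\Big\}\ge\tfrac12 .$$
*Then $S\ge K\log_2(C_1d^2\sqrt N/R)-1$.*

For a fixed grid, or for $K\le N^{1/4-\varepsilon}$ equally spaced levels with fixed $\varepsilon>0$, the optimal memory is therefore of exact order $K\log N$.

Taking $K$ to be a small multiple of $N^{1/4}$ shows that storing the whole curve to accuracy $N^{-1/2}$ needs at least a constant times $N^{1/4}$ bits. Corollary 1 attains the oracle limit with any memory of larger order than $N^{1/4}\log N$.

### 4.2 Variance estimation

The sketch also gives standard errors without resampling. For $t=H(\tau)$, let $\hat\Sigma_t$ be the sample covariance matrix, over the blocks of the last completed sweep, of the $2p$-vector
$$y_t=\begin{pmatrix}\tau_*Z+\int_{t_*}^t\bar\phi_s\,ds\\ a(\tilde c(t))\end{pmatrix}.$$
With $l=l(t)$, put $\hat\Gamma_t=\hat A_l^{-1}(\hat\Pi_l,\,-I_p)$ and $\hat V(\tau)=\hat\Gamma_t\hat\Sigma_t\hat\Gamma_t^{\rm T}$. This adds $O(p^2)$ running sums per level.

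**Theorem 3.** *Under (C1)–(C3), $\hat V(\tau)\to P\psi_{H(\tau)}\psi_{H(\tau)}^{\rm T}$ in probability for each $\tau\in[\nu,\tau_U]$.*

Wald intervals based on $\hat V(\tau)/N$ are thus asymptotically valid whenever the limiting variance is positive.

## 5 Discussion

Censoring couples each quantile level to all lower levels. Our results show that this coupling changes neither the order of memory needed for one level nor the limit law that can be attained.

The results are asymptotic, and we report no numerical study. The schedule $(M_j,L_j)$ was chosen to minimize the order of memory, and the remainder in (8) decays slowly. Proposition 2 quantifies the gain from a larger sketch, which is likely to be preferable in practice.

We have kept $p$ fixed and the observations identically distributed. A logarithmic gap remains in the memory needed for the whole curve. We do not know whether logarithmic memory suffices for a single level when the densities are merely continuous.

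## Appendix

Write $\|f\|_2=(P\|f\|^2)^{1/2}$. A subscript 1 on $a$, $\rho$ or $\theta$ denotes the first coordinate.

### A. A preliminary lemma

**Lemma 1.** *Let $t\le t'$ lie in $\mathcal T$, and write $\ell=\ell(t)$.*

*(i) For unit $v$ and $x\ge0$,*
$$v^{\rm T}\{\mu(\alpha(t)+xv)-\theta(t)\}\ge(t/\ell)\min(x,1/\ell).$$

*(ii) We have $\theta'=\rho(\alpha)$, $\alpha'(t)=A_t^{-1}\theta'(t)$ and $\theta''=G\theta'$. Moreover,*
$$\|\alpha(t')-\alpha(t)\|\lesssim\ell\,\frac{t'-t}t,\qquad\|G(t')-G(t)\|\lesssim\ell^3\,\frac{t'-t}t,\qquad\|A_{t'}-A_t\|\lesssim\ell^2(t'-t),$$
*and $\|\alpha(t)\|\lesssim\{\log(e+1/t)\}^{\kappa+1}$. The matrices $\Pi$ and $\Pi^{-1}$ are bounded and Lipschitz. If $t_*=0$, then $\theta(t)=(1-e^{-t})EZ+O(t^2)$.*

*(iii) If $c$ and $c^\dagger$ lie within $1/(5C_0\ell)$ of $\alpha(t)$, then*
$$\|a(c)-a(c^\dagger)\|_2^2+\|r(c)-r(c^\dagger)\|_2^2\lesssim t\ell\|c-c^\dagger\|.$$

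*(iv) We have $\|a(\alpha(t))\|_2^2\lesssim t$ and*
$$\|a(\alpha(t'))-a(\alpha(t))\|_2^2+\|r(\alpha(t'))-r(\alpha(t))\|_2^2\lesssim t'-t.$$

*(v) On the ball in (C2), both*
$$\mu(c)-\theta(t)-A_t\{c-\alpha(t)\}\quad\text{and}\quad\rho(c)-\theta'(t)-G(t)\{\mu(c)-\theta(t)\}$$
*are $O(t\ell\|c-\alpha(t)\|^2)$.*

*Proof.* (i) The left side is nondecreasing in $x$, because $v^{\rm T}a(\alpha(t)+xv)$ is. By (C2), its derivative is at least $t/\ell$ for $x\le1/\ell$.

(ii) By (2), $\theta$ is Lipschitz, so (i) shows that $\alpha$ is locally Lipschitz. The three derivative formulas then follow from (2) and the differentiability of $\mu$ and $\rho$. They give $\|\alpha'(t)\|\lesssim\ell/t$, and hence the bounds on $\alpha$ and $A_t$.

For $G$, use the identity
$$\tilde J\tilde A^{-1}-G(t)=\{\tilde J-J_t-G(t)(\tilde A-A_t)\}\tilde A^{-1}.\tag{9}$$
With $\tilde A=A(c)$ and $\tilde J=J(c)$, its norm is $O(\ell^2\|c-\alpha(t)\|)$. Gronwall's inequality and (C3) give the claims about $\Pi$. If $t_*=0$, then $\theta'(0+)=EZ$ by (C1), and $\theta''$ is bounded.

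(iii) Put $x=C_0\|c-c^\dagger\|$. The indicators can differ only if $|Y-Z^{\rm T}c|\le x$. This event has probability at most $\rho_1(c-xe_1)-\rho_1(c+2xe_1)\le3t\ell x$.

(iv) We have $\theta_1(t)\le t$. Since $Z^{\rm T}\alpha(t)$ is nondecreasing in $t$, the left side of the second bound is at most
$$C_0^2\{|\theta_1(t')-\theta_1(t)|+|\theta_1'(t')-\theta_1'(t)|\}.$$

(v) Integrate the Jacobians along the segment from $\alpha(t)$ to $c$, and use $G(t)A_t=J_t$. ∎

### B. Proofs of the propositions

**Proof of Proposition 1.** In this proof, $\alpha_l,\theta_l,\theta_l',A_l,J_l,G_l,\Pi_l$ denote true values at $s_l$. For all $l$ we have $Ms_l\gtrsim M^{1/6}$, $\ell(s_l)=\tilde O(1)$ and $s_{l+1}\le2s_l$. Put
$$\xi_l=\hat\theta_l-\theta_l,\qquad\epsilon_l=\|c_l-\alpha_l\|,$$
$$\sigma_l=M^{-2/3}s_l^{-1/2}+(Ms_l)^{-1}+\epsilon_l,\qquad\omega_l=M^{-1}+s_l\epsilon_l .$$
On $W_l$,
$$\sigma_l\lesssim(Ms_l)^{-1/2}\lesssim M^{-1/12},\qquad \omega_l\lesssim(s_l/M)^{1/2},\qquad\sigma_l\omega_l\lesssim M^{-1}.\tag{10}$$

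*Step 1: starting values.* Let $d_0=\|\theta_0-\pi_0EZ\|$. This is zero if $t_*>0$, and $O(M^{-5/3})$ otherwise by Lemma 1(ii). Hoeffding's inequality gives $\bar Z-EZ=\tilde O(M^{-5/4})$ with probability $1-O(M^{-1})$. On that event $\xi_0=\tilde O(M^{-5/4})$.

The sequence $x_i$ is stochastic subgradient descent for the convex function
$$\mathcal L(c)=E[\Delta\{(Z^{\rm T}c-Y)_+-(-Y)_+\}]-\pi_0c^{\rm T}EZ .$$
We use the standard argument (Nemirovski et al., 2009). Expanding the square and using convexity,
$$E\|x_{i+1}-\alpha_0\|^2\le E\|x_i-\alpha_0\|^2-2q^{-1/2}E\{\mathcal L(x_i)-\mathcal L(\alpha_0)\}+C_0^2/q.$$
Summing over $i$ and applying Jensen's inequality gives
$$E\mathcal L(c_0)-\mathcal L(\alpha_0)\le\frac{\|\alpha_0\|^2+C_0^2}{2\sqrt q}=\tilde O(M^{-5/4}).$$

Let $\epsilon^*=(Ms_0)^{-1/2}$, which is less than $1/\ell(s_0)$. By Lemma 1(i), the slope of $\mathcal L$ along any ray from $\alpha_0$, at distance $x$, is at least
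$$\{s_0/\ell(s_0)\}\min(x,\epsilon^*)-d_0.$$
This is positive for $x\ge\epsilon^*$. Hence $\mathcal L(c)-\mathcal L(\alpha_0)+d_0\epsilon^*$ is nonnegative everywhere, and it is at least $1/\{2M\ell(s_0)\}$ when $\|c-\alpha_0\|>\epsilon^*$. Markov's inequality gives $\Pr(W_0^c)=\tilde O(M^{-1/4})$.

*Step 2: concentration in one block.* Condition on the data before block $l$, and suppose $W_l$ occurs. Hoeffding's inequality gives, with probability $1-O(M^{-2})$,
$$\|\hat\mu_l-\mu(c_l)\|+\|\hat\rho_l-\rho(c_l)\|=\tilde O(M^{-1}).\tag{11}$$

By (C2), the conditional mean of $\hat A_l$ is $A_l+\tilde O\{s_l(\epsilon_l+\delta)\}$. Its summands are $O(1/\delta)$, and by Lemma 1(iii) they have variance $\tilde O(s_l/\delta)$. Bernstein's inequality bounds the deviation from the mean by $\tilde O(s_l^{1/2}M^{-2/3}+M^{-4/3})$. The same applies to $\hat J_l$. So, with probability $1-O(M^{-2})$,
$$\|\hat A_l-A_l\|+\|\hat J_l-J_l\|=\tilde O(s_l\sigma_l).\tag{12}$$
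Together with (9) and (10), this implies
$$\hat A_l^{-1}=\tilde O(1/s_l),\qquad\hat G_l-G_l=\tilde O(\sigma_l),\qquad\|\hat G_l\|\le C_0+1.\tag{13}$$

From now on we work on the event that the bounds of Step 1 hold, and that (11) and (12) hold for every $l$ for which $W_l$ occurs. Its probability is $1-\tilde O(M^{-1/4})$.

*Step 3: induction over blocks.* Suppose $W_0,\dots,W_l$ occur. For $i\le l$ let
$$\zeta_i=(\mathbb P_i-P)\{r(c_i)-G_ia(c_i)\},$$
which is $\tilde O(M^{-1})$ by (11). By (11) and (C2), both $\hat\mu_i-\theta_i$ and $\hat\rho_i-\theta_i'$ are $\tilde O(\omega_i)$. Lemma 1(v) and (13) give
$$\begin{aligned}
\hat\rho_i+\hat G_i(\hat\theta_i-\hat\mu_i)&=\hat\rho_i+G_i(\theta_i-\hat\mu_i)+\hat G_i\xi_i+(\hat G_i-G_i)(\theta_i-\hat\mu_i)\\
&=\theta_i'+\zeta_i+\hat G_i\xi_i+\tilde O(\sigma_i\omega_i).
\end{aligned}$$
Also $\hat G_i\hat\rho_i=G_i\theta_i'+\tilde O(\sigma_i)$. By Lemma 1(ii),
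$$\theta_{i+1}=\theta_i+h\theta_i'+\tfrac12h^2G_i\theta_i'+\tilde O(h^3/s_i).$$
Both $h\sigma_i$ and $h^2/s_i$ are $O(\sigma_i\omega_i)$. Subtracting from (4) therefore yields
$$\xi_{i+1}=(I_p+h\hat G_i)\xi_i+h\zeta_i+h\,\tilde O(\sigma_i\omega_i).\tag{14}$$
By (10), (13) and the discrete Gronwall inequality, $\xi_{l+1}=\tilde O(M^{-1})$, with constants that do not depend on $l$.

Consequently $\hat\theta_{l+1}-\hat\mu_l=-A_l(c_l-\alpha_l)+\tilde O(M^{-1})$, by (11) and Lemma 1(v). The second line of (4) then gives
$$\hat A_l(c_{l+1}-\alpha_l)=(\hat A_l-A_l)(c_l-\alpha_l)+\tilde O(M^{-1})=\tilde O(M^{-1}).$$
Since $\alpha_{l+1}-\alpha_l=\tilde O(h/s_l)$, we obtain $\epsilon_{l+1}=\tilde O\{(Ms_{l+1})^{-1}\}$. As $Ms_{l+1}\gtrsim M^{1/6}$, this implies $W_{l+1}$ for all $M$ above a constant that does not depend on $l$.

The induction is complete. It proves (a) and the first two bounds in (b).

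*Step 4: expansion.* For $i\ge1$ we now have $\omega_i=\tilde O(M^{-1})$ and $\sigma_i=\tilde O\{M^{-2/3}s_i^{-1/2}+(Ms_i)^{-1}\}$. Using (10) for $i=0$,
$$h\sum_i\sigma_i=\tilde O(M^{-2/3}),\qquad h\sum_i\sigma_i\omega_i=\tilde O(M^{-5/3}).$$

By Lemma 1(ii) and (13),
$$I_p+h\hat G_i=\Pi_{i+1}\Pi_i^{-1}+h\tilde O(\sigma_i),\qquad\Pi_0=I_p+O(M^{-5/6}).$$
Gronwall's inequality gives the bound on $\hat\Pi_l$ in (b). Since $\xi_i$ and $\zeta_i$ are $\tilde O(M^{-1})$, equation (14) becomes
$$\Pi_{i+1}^{-1}\xi_{i+1}=\Pi_i^{-1}\xi_i+h\Pi_i^{-1}\zeta_i+h\tilde O(\sigma_i\omega_i).$$
Finally, $\Pi_i^{-1}\zeta_i=(\mathbb P_i-P)\phi(s_i,c_i)$ and $\Pi_0^{-1}\xi_0=\pi_0(\bar Z-EZ)+\tilde O(M^{-5/3})$. Summing over $i<l$ proves (c). ∎

**Proof of Proposition 2.** Put $n=M^3$. Condition on the earlier sweep, and suppose it satisfies the conclusions of Proposition 1.

*Step 1: accuracy of the sketch.* We claim that $\bar\phi_s$ is uniformly bounded and that
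$$\sup_{s\in\mathcal T}\|\bar\phi_s-\phi_s\|_2\lesssim L^{-2/5}.\tag{15}$$
This is trivial when $L$ is below any given constant, because the entries of the sketch lie in $[-L,L]$. So let $L$ be large.

We have $u_g\gtrsim1/L$ and $L\le M^{1/3}$. By Proposition 1 and Lemma 1(ii), the unrounded entries are within
$$\tilde O(M^{-2/3}L^{1/2}+L/M)\le1/L$$
of $\alpha(u_g)$, $G(u_g)$ and $\Pi(u_g)^{-1}$. The entries of these targets lie in $[-L,L]$, so rounding adds only $O(1/L)$. Thus $\bar\phi_s$ is bounded. Since $t\ell(t)$ is bounded, Lemma 1(iii) gives $\|\bar\phi_s-\phi_{u_g}\|_2^2\lesssim1/L$ for $s$ in cell $g$.

By Lemma 1(ii) and (iv),
$$\|\phi_s-\phi_{u_g}\|_2^2\lesssim1/L+s\|G(s)-G(u_g)\|^2.$$
If $t_*=0$ and $g=1$, the last term is $O(1/L)$ because $s\lesssim1/L$. Otherwise $s$ and $u_g$ are of the same order, and this term is $O\{(\log L)^{6\kappa}/(L^2s)\}=O\{(\log L)^{6\kappa}/L\}$. This proves (15).

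*Step 2: the event $\mathcal E$.* By Hoeffding's inequality and a union bound, the following hold with probability $1-O(M^{-1})$:

- $(\mathbb P_i-P)\bar\phi_{s_i}=\tilde O(M^{-1})$ for all $i$;
- $(\mathbb P_*-P)f=\tilde O(M^{-3/2})$ for $f=Z$, for each $f=\bar\phi_{u_g}$, and for each $f=a(c_l')$.

With the same order of probability,
$$\sup_{t\in[t_\nu,t_U]}\big\|(\mathbb P_*-P)\{a(\tilde c(t))-a(\alpha(t))\}\big\|=\tilde O(M^{-2}).\tag{16}$$
To see this, divide $[t_\nu,t_U]$ into $n$ equal intervals with endpoints $t_{(k)}$. The pilot $\tilde c(t)$ takes at most $M$ values, and $\tilde c(t)-\alpha(t)=\tilde O(M^{-1})$. For $t\in[t_{(k)},t_{(k+1)}]$, Lemma 1(iii) shows that $a(\tilde c(t))-a(\alpha(t_{(k)}))$ has second moment $\tilde O(M^{-1})$. Bernstein's inequality bounds the centered averages of these at most $Mn$ functions by $\tilde O(M^{-2})$.

Moreover, by monotonicity,
$$\|a(\alpha(t))-a(\alpha(t_{(k)}))\|\le C_0\{a_1(\alpha(t_{(k+1)}))-a_1(\alpha(t_{(k)}))\}.$$
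The right side has mean $O(1/n)$. By Bernstein's inequality, its sample average is $\tilde O(1/n)$ for all $k$. This proves (16).

Let $\mathcal E$ be the event that these bounds hold and that both sweeps satisfy Proposition 1. Then $\Pr(\mathcal E^c)=\tilde O(M^{-1/4})\lesssim M^{-1/5}$.

*Step 3: linearization.* Work on $\mathcal E$. Fix $t\in[t_\nu,t_U]$, and let $l=l(t)$, so that $|t-s_l|\le h$. Put $\xi_l=\hat\theta_l-\theta(s_l)$. Proposition 1(a), Lemma 1(v) and (16) give
$$\hat\theta_l+(t-s_l)\hat\rho_l=\theta(t)+\xi_l+\tilde O(M^{-2}),$$
$$\mathbb P_*a(\tilde c(t))=\theta(t)+A_t\{\tilde c(t)-\alpha(t)\}+(\mathbb P_*-P)a(\alpha(t))+\tilde O(M^{-2}).$$
By Step 2, $U_l=\tilde O(M^{-1})$, so the expression in braces in (6) is $\tilde O(M^{-1})$. In particular, the truncation in (6) is inactive. By Proposition 1(b), replacing $\hat A_l$ by $A_t$ and $\hat\Pi_l$ by $\Pi(t)$ costs $\tilde O(M^{-5/3})$. Hence
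$$\check\alpha(t)-\alpha(t)=A_t^{-1}\{\xi_l+\Pi(t)U_l-(\mathbb P_*-P)a(\alpha(t))\}+\tilde O(M^{-5/3}).$$

By Proposition 1(c) and (5),
$$\xi_l+\Pi(t)U_l=\Pi(t)\Big[(\mathbb P_*-P)\Big\{\pi_0Z+h\sum_{i<l}\bar\phi_{s_i}\Big\}+\Xi_1(l)\Big]+\tilde O(M^{-5/3}),$$
where
$$\Xi_1(l)=h\sum_{i<l}I_{W_i}\,(\mathbb P_i-P)\{\phi(s_i,c_i)-\bar\phi_{s_i}\}.$$

Both $\pi_0Z+h\sum_{i<l}\bar\phi_{s_i}$ and $\tau_*Z+\int_{t_*}^t\bar\phi_sds$ are linear combinations of $Z$ and the $\bar\phi_{u_g}$. The absolute differences of their coefficients sum to $O(L/M+M^{-5/6})=O(M^{-2/3})$. By Step 2, exchanging them costs $\tilde O(M^{-13/6})$. Comparing with (3), we obtain
$$\check\alpha(t)-\alpha(t)-\mathbb P_*\psi_t=A_t^{-1}\Pi(t)\{\Xi_1(l)+\Xi_2(t)\}+\tilde O(M^{-5/3}),$$
where $\Xi_2(t)=\int_{t_*}^t(\mathbb P_*-P)(\bar\phi_s-\phi_s)\,ds$.

*Step 4: the two remainders.* We now take expectations given the earlier sweep only. By (15),
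$$E\sup_t\|\Xi_2(t)\|\le n^{-1/2}\int_{t_*}^{t_U}\|\bar\phi_s-\phi_s\|_2\,ds\lesssim n^{-1/2}L^{-2/5}.$$

The sequence $\Xi_1(l)$ is a martingale, since $c_i$ and $W_i$ are determined before block $i$. On $W_i$, Lemma 1(iii) gives $\|\phi(s_i,c_i)-\phi_{s_i}\|_2^2=\tilde O(M^{-1/2})\lesssim1/L$. Doob's inequality and (15) yield
$$E\max_l\|\Xi_1(l)\|^2\lesssim M\cdot h^2\cdot M^{-2}L^{-4/5}\lesssim n^{-1}L^{-4/5}.$$
Finally, $\tilde O(M^{-5/3})\lesssim n^{-1/2}L^{-2/5}$, because $L\le M^{1/3}$. ∎

**Proof of Proposition 3.** By Section 3.1, the procedure stores $O(K)$ numbers and counters, each of $O(\log N)$ bits. It also stores two sketches, each of $O(L_j\log L_j)$ bits. During sweep $j$, $\log N$ is of order $j^{3/4}$. Thus $L_j=O\{(\log N)^{2/3}\}$ and $L_j\log L_j=o(\log N)$. This gives the memory and operation counts.

It remains to check rounding. The points $x_i$, $c_l$ and $\tilde c(t)$ at which indicators are evaluated enter the proofs only as stored values fixed before the relevant observations. The discontinuity of the indicators therefore causes no difficulty.

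Since $\|x_i\|\lesssim M^{5/4}$, rounding changes the bound on $E\mathcal L(c_0)$ by $O(M^{-20})$. Each running sum within a sweep has at most $M^3$ terms. On the events used above, all multipliers, including $\delta^{-1}$ and $\hat A_l^{-1}$, are $O(M)$, and the cap $M^{30}$ is inactive. So each stored average, and each formula in (4)–(6) and Section 4.2, is perturbed by $O(M^{-20})$. Such errors are absorbed by the remainders in (11), (12), (14) and the later displays. Rounding the numerator of (7) changes $\hat\beta_N$ by $O(j_N/N)$, which is negligible in (8). ∎

### C. Proofs of the theorems

**Proof of Theorem 1.** The functions $\psi_t$, $t\in[t_\nu,t_U]$, are uniformly bounded. For $t\le u\le t'$ in this range, Lemma 1(ii) and monotonicity give
$$\|\psi_u-\psi_t\|\lesssim(t'-t)+a_1(\alpha(t'))-a_1(\alpha(t)).$$
The right side has $L_2(P)$ norm $O\{(t'-t)^{1/2}\}$. Each coordinate of this class is therefore covered by $O(\varepsilon^{-2})$ brackets of size $\varepsilon$, uniformly over $\mathcal P$.

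A class with finite bracketing entropy integral is Donsker, and the expected supremum of its empirical process is bounded by a multiple of that integral (van der Vaart, 1998, Theorem 19.5 and Corollary 19.35). Hence $\{\psi_t\}$ is Donsker, and for any fixed index set $\mathcal I$,
$$E\sup_t\Big\|\sum_{i\in\mathcal I}\psi_t(O_i)\Big\|\lesssim|\mathcal I|^{1/2}.\tag{17}$$
It therefore suffices to prove (8).

Let $\mathcal I$ index the observations in the blocks of sweeps $2,\dots,j_N$. Put $N'=|\mathcal I|$ and $\bar M=M_{j_N}$. For fixed $x>0$ and $y\ge0$, comparison with an integral gives
$$\sum_{j\le j_N}M_j^xj^{-y}\asymp j_N^{1/4-y}\bar M^x.$$
The unused observations belong to the first sweep, the starting segments and the unfinished sweep. Hence
$$N\asymp N'\asymp j_N^{1/4}\bar M^3,\qquad N-N'\lesssim\bar M^3,\qquad\log N\asymp j_N^{3/4}.$$

Let $R_j$ be the supremum in Proposition 2 for sweep $j$. Then
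$$\sup_\tau\Big\|\hat\beta_N(\tau)-\beta_0(\tau)-\frac1{N'}\sum_{i\in\mathcal I}\psi_{H(\tau)}(O_i)\Big\|\le\frac1{N'}\sum_{j=2}^{j_N}M_j^3R_j .$$
By the truncation in (6), $R_j\lesssim M_j$ always. For $j\le j_N/16$ we have $M_j\le2\bar M^{1/8}$. These sweeps contribute $O(j_N\bar M^{1/2}/N)$, which is negligible.

For large $N$, Proposition 2 applies to all $j>j_N/16$. The probability that one of the corresponding events $\mathcal E_j$ fails is $O(j_NM_{\lceil j_N/16\rceil}^{-1/5})=o(1)$. Also,
$$\frac1{N'}\sum_{j_N/16<j\le j_N}M_j^3E(I_{\mathcal E_j}R_j)\lesssim\frac1N\sum_{j\le j_N}M_j^{3/2}j^{-1/5}\lesssim N^{-1/2}j_N^{-3/40}\asymp N^{-1/2}(\log N)^{-1/10}.$$

Finally, by (17), replacing the average over $\mathcal I$ by the average over all $N$ observations has expected uniform cost at most a constant times
$$\Big(\frac1{N'}-\frac1N\Big)\sqrt{N'}+\frac{\sqrt{N-N'}}N\lesssim N^{-1/2}j_N^{-1/8}.$$
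Markov's inequality gives (8). All constants are uniform over $\mathcal P$. ∎

**Proof of Corollary 1.** By Lemma 1(ii), $\beta_0'$ is Lipschitz on $[\nu,\tau_U]$. Interpolating $\beta_0$ therefore costs $O(m^2)=o(N^{-1/2})$. Interpolation does not increase the supremum of the remainder in (8). The process $N^{-1/2}\sum_i\psi_t(O_i)$ is asymptotically equicontinuous in $t$, by the Donsker property and the bound $\|\psi_t-\psi_{t'}\|_2^2\lesssim|t-t'|$. So interpolation changes it by $o_p(1)$ uniformly. ∎

**Proof of Theorem 2.** Let $w=d\min(\nu,1-\tau_U)/2$. Let $\chi$ be a smooth function supported in $(-1,1)$ with $\chi(0)=1$. For $u\in[-1,1]^K$ define
$$\lambda_u(\tau)=\log H(\tau)+\varepsilon_0w^2\sum_{k=1}^Ku_k\,\chi\{(\tau-\tau_k)/w\}.$$
The bumps have disjoint supports inside $[\nu/2,(1+\tau_U)/2]$. For a small constant $\varepsilon_0>0$, the derivative $\lambda_u'$ is bounded above and away from zero on this interval, and $\lambda_u''$ is bounded there. These bounds do not depend on $u$, $K$ or $d$.

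Let $\log T$ have quantile function $\lambda_u$ and be independent of $Z$. Give $Z$ a fixed bounded law with $E(ZZ^{\rm T})$ nonsingular, and let $C$ be a large constant. Then $\beta_0=\lambda_ue_1$. On the half-line $y\le\log C$, the density $f_u$ of $\log T$ satisfies $f_u(y)\asymp e^y$ and $|f_u'(y)|\lesssim e^y$. Near the curve,
$$A(c)=-J(c)=E\{ZZ^{\rm T}f_u(Z^{\rm T}c)\}.$$
Since $e^{\lambda_u(\tau)}\asymp H(\tau)$, all these laws belong to $\mathcal P$ when $C_0$ is large.

Draw $u$ uniformly from the cube, and condition on any external random numbers. The output takes at most $2^S$ values. The true intercept at $\tau_k$ is $\log H(\tau_k)+\varepsilon_0w^2u_k$. Each possible output is therefore within $RN^{-1/2}$ of the truth at all levels for a set of $u$ of probability at most $\{R/(\varepsilon_0w^2\sqrt N)\}^K$. Thus
$$\tfrac12\le2^S\{R/(\varepsilon_0w^2\sqrt N)\}^K,$$
and taking logarithms proves the claim. ∎

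**Proof of Theorem 3.** With probability tending to one, the last two completed sweeps satisfy Proposition 1. On this event $\hat\Gamma_t\to\Gamma_t:=A_t^{-1}(\Pi(t),-I_p)$.

Given the earlier of the two sweeps, $y_t$ is a fixed bounded function of $O$. By (15) and Lemma 1(iii), its $L_2(P)$ distance from
$$y_t^0=\begin{pmatrix}\tau_*Z+\int_{t_*}^t\phi_s\,ds\\ a(\alpha(t))\end{pmatrix}$$
tends to zero. Chebyshev's inequality then gives $\hat\Sigma_t\to\operatorname{cov}(y_t^0)$ in probability. Since $\psi_t=\Gamma_ty_t^0$ and $P\psi_t=0$, the result follows. ∎
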